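# Efficient covariate balancing with data adaptive forest kernels in high dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Balancing weights built from a random forest kernel let the data decide which covariates to balance. De and Huling (2025) proposed growing the forest jointly on treatment and outcome, and showed that the weights converge to normalized inverse propensity scores when the kernel is fixed and universal. We prove convergence for the learned kernel itself, with a number of covariates $p$ that may grow exponentially in a power of the sample size $n$. Suppose that some trees choose greedily among randomly placed cuts. Under sparsity, smoothness and a generic signal condition, the mean squared error of the weights is of order $(\log p/n)^{2/3}$ up to a factor $n^{\epsilon}$, and the exponent $2/3$ is minimax. The plain weighted estimator of the average treatment effect is then semiparametrically efficient when $\log p$ grows polynomially more slowly than $n^{1/4}$. These results need neither sample splitting nor augmentation. Splitting extends the range to $n^{1/2}$. For forests of ordinary CART trees we prove consistency whenever $\log p=o(n)$, under a condition met by additive propensity models with an unknown monotone link. Finally, for a forest grown on a separate sample, leaves of bounded size rule out convergence at every penalty level.

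## 1 Introduction

Treated and untreated units in an observational study usually differ in their covariates. Kernel balancing corrects for this by weighting each group so that its maximum mean discrepancy (MMD) from the whole sample is small (Wong and Chan, 2018; Kallus, 2020). For a kernel fixed in advance the method is well understood. The weights converge to inverse propensity scores (Hirshberg and Wager, 2021; Singh, 2021; Chen et al., 2024), and the weighted estimator can be efficient (Hirshberg et al., 2019).

A fixed kernel cannot favor the few covariates that matter among many. De and Huling (2025) therefore learn the kernel with a forest whose response is the pair of treatment and outcome, and Shen et al. (2025) use forests for the outcome alone. The main theorem of De and Huling gives $L_2$ convergence of the weights for a universal kernel with a Donsker unit ball and a continuous propensity score. It gives no rate and no limiting distribution, and it does not allow the kernel or the dimension to change with the sample.

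Two recent analyses of learned balancing features are closest to ours. Jin and Zubizarreta (2025) obtain efficiency through sample splitting, taking the accuracy of the learned features as an assumption. Yi and Bradic (2026) analyze a new splitting rule for forests of stumps. With fixed $p$, uniform covariates, additive models and three independent samples, they bound the root mean squared error of the effect estimate by $O(n^{-1/4})$. In regression, ridge fits on step functions or tree nodes attain the rate $n^{-2/3}$, up to logarithms, under mixed smoothness (Schuler et al., 2024; McCartan and Huang, 2026; Mahler, 2026). We take our smoothness class from this work, in which the features ignore the response and the dimension is fixed.

We improve the theorem of De and Huling in three steps. Theorem 3.1 bounds the errors of the weights and of the effect estimate for a kernel that may depend on the observed treatments and outcomes. Theorem 3.2, our main result, gives a nearly minimax rate and efficient inference for greedy forests with $p\gg n$, with or without sample splitting. Theorem 3.3 gives consistency for forests of CART trees. To our knowledge, Theorem 3.2 is the first efficiency result for balancing with a greedily learned forest kernel.

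The main argument rests on two observations. When cuts are proposed at random, the data only decide which proposals to accept. Enough are accepted for the forest to contain a good approximation that was determined before any data were seen. Moreover, this approximation needs so few trees that the cost of reusing the sample is negligible. Proofs are in the Supplementary Material.

## 2 Preliminaries

### 2.1 Assumptions and notation

The analysis sample consists of independent copies $(X_i,A_i,Y_i)$, $i\le n$, of covariates $X\in\mathbb R^p$, a binary treatment $A$ and an outcome $Y$. Let $S_a=\{i:A_i=a\}$, $n_a=|S_a|$, $\pi(x)=P(A=1\mid X=x)$ and $\mu_a(x)=E(Y\mid X=x,A=a)$. We assume the following throughout.

1. **SUTVA.** $Y=Y(A)$, with no interference between units.
2. **No unmeasured confounding.** $Y(a)$ is independent of $A$ given $X$.
3. **Positivity.** $\eta\le\pi\le1-\eta$ for some $\eta>0$.
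4. **Bounded outcome.** $|Y|\le B$ and $\operatorname{Var}(Y)\ge c$.

The dimension and the distribution may change with $n$, but $\eta$, $B$ and the generic positive constants $c,C$ may not. All probability statements are therefore uniform over distributions sharing these constants. We identify a function of $x$ with its vector of values at $X_1,\dots,X_n$, and write $\|\cdot\|$ for the Euclidean norm.

Put $g_1=1/\pi$ and $g_0=1/(1-\pi)$. The normalized inverse propensity weights are $w_i^*=\rho_{A_i}g_{A_i}(X_i)$, where $\rho_a=P(A=a)$.

### 2.2 An error decomposition for weighted estimators of the ATE

The average treatment effect (ATE) $\tau=E\{Y(1)-Y(0)\}$ is estimated by

$$\hat\tau_w=\frac1{n_1}\sum_{i\in S_1}w_iY_i-\frac1{n_0}\sum_{i\in S_0}w_iY_i .$$

Let $\gamma_i=nw_i/n_{A_i}$ and $\varepsilon_i=Y_i-\mu_{A_i}(X_i)$, and let $v_a$ be the vector with entries $I(A_i=a)\gamma_i-1$. Then

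$$\hat\tau_w-\tau=\frac1n\sum_{i=1}^n\phi_i+\frac1n\sum_{a=0}^1(2a-1)\Big[v_a^\top\mu_a+\sum_{i\in S_a}\{\gamma_i-g_a(X_i)\}\varepsilon_i\Big],\tag{1}$$

where $\phi_i=\mu_1(X_i)-\mu_0(X_i)-\tau+(2A_i-1)g_{A_i}(X_i)\varepsilon_i$.

The variance $V=E\phi_i^2$ is the efficiency bound of Hahn (1998). We call an estimator *efficient* if its error is $n^{-1}\sum_i\phi_i+o_P(n^{-1/2})$.

### 2.3 Kernel-based measures of imbalance and complexity

Let $K=\Phi\Phi^\top$ be an $n\times n$ Gram matrix with $K_{ii}\le1$. The squared MMD between weighted group $a$ and the whole sample is $v_a^\top Kv_a/n^2$. For a penalty level $\ell>0$, define

$$\mathcal B(f)=\frac1n\min_{\beta_0,\beta}\big\{\|f-\beta_0\mathbf 1-\Phi\beta\|^2+\ell\|\beta\|^2\big\},\qquad d_\ell=\operatorname{tr}\{K(K+\ell I)^{-1}\}.$$

The approximation error $\mathcal B(f)$ does not depend on the factorization of $K$. The effective dimension satisfies $d_\ell\le\min(\operatorname{rank}K,\,n/\ell)$. We write $\mathcal B_\pi=\mathcal B(g_0)+\mathcal B(g_1)$ and $\mathcal B_\mu=\mathcal B(\mu_0)+\mathcal B(\mu_1)$.

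Let $\mathcal F$ be generated by $X_1,\dots,X_n$ and by external randomness independent of the analysis sample, such as a pilot sample.

**Definition 2.1 (Adaptivity).** For a deterministic $\Lambda\ge1$, the kernel has adaptivity at most $\Lambda$ if $K$ belongs to an $\mathcal F$-measurable list of at most $e^\Lambda$ such Gram matrices. The choice from the list may use all the data.

## 3 Methods

### 3.1 Multivariate random forest kernels

Let $Z$ be the pair $(A,Y)$ with both coordinates standardized. Splitting a box $L$ into $L_-=L\cap\{x^j\le t\}$ and $L_+=L\cap\{x^j>t\}$ has gain

$$G(L,j,t)=\frac{P(L_-)P(L_+)}{P(L)}\,\big\|E(Z\mid X\in L_-)-E(Z\mid X\in L_+)\big\|^2 ,$$

which is zero if either child has probability zero. Its sample version $\hat G$ is the criterion of De and Huling, multiplied by the fraction of observations in the node.

The forest has $m$ trees of depth $D$. A *same-sample* forest is trained on the analysis sample, and a *split* forest on an independent pilot sample of size $n$. Each tree uses either all the training points or a random subsample of at least $cn$ of them, drawn without replacement. Each node is offered $\nu$ covariates chosen uniformly at random. We consider two kinds of tree.

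* A **CART tree** maximizes $\hat G$ over the offered covariates and all cuts.
* A **random-cut tree** draws one cut for each offered covariate, uniformly along that side of the node, and maximizes $\hat G$ over these proposals. This is the rule of Geurts et al. (2006), with the side of the node in place of its observed range.

A node with no offered split of positive gain passes undivided to the next level.

The entry $K_{ij}$ is the fraction of trees in which $X_i$ and $X_j$ share a leaf. We may therefore take the columns of $\Phi$ to be the leaf indicators divided by $\sqrt m$, and $\operatorname{rank}K\le m2^D$.

A split forest has $\Lambda=1$. A same-sample forest has

$$\Lambda=m2^D\log(2np),\tag{2}$$

because each of its fewer than $m2^D$ splits can act on the sample in at most $p(n+1)$ ways.

### 3.2 Distributional balancing weights

The weights $\hat w$ solve

$$\min_w\ \frac1{n^2}\big\{v_1^\top Kv_1+v_0^\top Kv_0+\ell\|w\|^2\big\}\quad\text{subject to}\quad\sum_{i\in S_a}w_i=n_a,\quad a=0,1.\tag{3}$$

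This is the program of De and Huling with their $\lambda$ equal to $2\ell/n^2$. We study $\hat\tau=\hat\tau_{\hat w}$ and the loss

$$\mathcal R_n=\frac1n\sum_{i=1}^n(\hat w_i-w_i^*)^2 .$$

For standard errors, let $\hat\mu_a$ be the kernel ridge fit of $Y$ in group $a$, with penalty $\ell_a=\ell(n_a/n)^2$ and a free intercept, truncated to $[-B,B]$. Form $\hat\phi_i$ by substituting $\hat\mu_a$, $\hat\gamma_i$ and $\hat\tau$ into $\phi_i$, and put $\hat V=n^{-1}\sum_i\hat\phi_i^2$.

### 3.3 Approximation by data adaptive forest kernels

We replace universality by a bound on $\mathcal B$. Label the relevant covariates $\mathcal S=\{1,\dots,s\}$, with $s$ fixed. The algorithm does not know this set. Put $\delta_n^2=\log(np)/n$.

Call a function of $x^{\mathcal S}$ *smooth* if all its mixed partial derivatives of order at most one in each coordinate are continuous and bounded by $C$.

**Condition 1.** $X\in[0,1]^p$, the density of $X^{\mathcal S}$ is bounded by $C$, and $\pi,\mu_0,\mu_1$ are smooth functions of $x^{\mathcal S}$.

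**Condition 2.** There is a set $\mathcal M\supseteq\mathcal S$ of size $M$ such that each $X^j$ with $j\notin\mathcal M$ has maximal correlation at most $\delta_n$ with $X^{\mathcal S}$. Moreover,

$$q:=\binom{p-M}{\nu-1}\Big/\binom p\nu\ \ge\ n^{-o(1)}.$$

Here $q$ is the probability that a node is offered a given member of $\mathcal M$ and no other member. Taking $\nu=\lceil p/(2M)\rceil$ gives $q\ge1/(4M)$, so any $M=n^{o(1)}$ is allowed. The irrelevant covariates may depend on one another arbitrarily.

For $\omega\in\{-,+\}^s$ and $t\in[0,1]^s$, let $O_k(\omega,t)$ be the box on which, for each $j\le k$, we have $x^j\le t_j$ if $\omega_j=-$ and $x^j>t_j$ if $\omega_j=+$. Put $G_k(\omega,t)=G(O_{k-1}(\omega,t),k,t_k)$.

**Condition 3.** For every $\alpha<1/2$, every $\omega$ and every $k\le s$, we have $\int G_k(\omega,t)^{-\alpha}\,dt\le C_\alpha$.

Condition 3 asks that each relevant covariate become visible, in the treatment or the outcome, once the preceding ones have been split. Greedy trees can fail in high dimensions without a condition of this kind (Tan et al., 2024). In the spirit of smoothed analysis (Kalai and Teng, 2008), ours holds generically.

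**Proposition 1.** Fix a distribution of $(X^{\mathcal S},A,Y)$ in which the density of $X^{\mathcal S}$ is bounded above and away from zero on $[0,1]^s$. For Lebesgue almost every $\vartheta\in\mathbb R^s$, Condition 3 holds when $Y$ is replaced by $Y+\vartheta^\top X^{\mathcal S}$.

Our last condition concerns the forest.

**Condition 4.** $D\ge s$ and $n^c\le m\le n^C$. At least $m\,n^{-o(1)}$ of the trees, designated in advance, are random-cut trees. The others may be grown on the training sample by any axis-aligned rule, including CART.

**Proposition 2.** Under Conditions 1–4, for a same-sample or split forest, every smooth $f$ and every $\epsilon>0$,

$$\mathcal B(f)=O_P\Big[n^\epsilon\Big\{\frac1{m^2}+\frac{2^D\ell+\log(np)}n\Big\}\Big].$$

### 3.4 Toy example

Let $X$ be uniform on $[0,1]^p$ and put $h(x)=(x^1-\frac12)(x^2-\frac12)$. Take $\pi=\frac12+h$ and $\mu_0=\mu_1=x^1+h$. The covariate $X^2$ is a confounder, yet neither $E(A\mid X^2)$ nor $E(Y\mid X^2)$ varies with it. Screening on marginal means would therefore discard it.

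The outcome makes $X^1$ visible at the root, and a split on $X^1$ then exposes $X^2$. Direct calculation gives $G_1\ge c\,t_1(1-t_1)$ and $G_2\ge c\,t_1^2(1-t_1)^2t_2(1-t_2)$. Thus Condition 3 holds.

### 3.5 Asymptotic results for balancing weights with a learned kernel

Let $\xi_a$ be the vector with entries $I(A_i=a)g_a(X_i)-1$.

**Theorem 3.1.** Let $0<\ell\le n$.

(a) However $K$ depends on the data,

$$\mathcal R_n=O_P\Big(\mathcal B_\pi+\frac1\ell+\frac{\xi_0^\top K\xi_0+\xi_1^\top K\xi_1}{n\ell}\Big).$$

(b) Suppose that the kernel has adaptivity at most $\Lambda$ and that $\ell\ge\Lambda+\log n$. Put $\mathcal E=\mathcal B_\pi+(d_\ell+\Lambda)/n$. Then $\mathcal R_n=O_P(\mathcal E)$ and

$$\Big(\hat\tau-\tau-\frac1n\sum_i\phi_i\Big)^2=O_P\Big\{\mathcal B_\mu\Big(\mathcal B_\pi+\frac{\Lambda\mathcal E}\ell\Big)+\frac{\Lambda(\mathcal E+\mathcal B_\mu)}n\Big\}.\tag{4}$$

If $\mathcal E+\mathcal B_\mu=o_P(1)$, then also $\hat V-V=o_P(1)$.

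For a fixed universal kernel on a compact space, $\xi_a^\top K\xi_a=O_P(n)$, and $\mathcal B_\pi=o_P(1)$ when $\ell/n\to0$. Part (a) thus recovers the convergence stated by De and Huling whenever $1\ll\ell\ll n$, with no continuity of $\pi$. Our main result concerns the learned kernel.

**Theorem 3.2.** Suppose that Conditions 1–4 hold, and fix $\epsilon,\kappa>0$.

(a) For a same-sample forest with $2m2^D\log(2np)\le\ell\le n$,

$$\mathcal R_n=O_P\Big\{n^\epsilon\Big(\frac1{m^2}+\frac{2^D\ell}n\Big)\Big\}.$$

If also $m\ge n^{1/4+\kappa}$ and $2^D\ell\le n^{1/2-\kappa}$, then $\hat\tau$ is efficient.

(b) For a split forest with $2\log n\le\ell\le n$,

$$\mathcal R_n=O_P\Big\{n^\epsilon\Big(\frac1{m^2}+\frac{2^D\ell+\log p}n\Big)+\min\Big(\frac{m2^D}n,\frac1\ell\Big)\Big\}.$$

If also $m\ge n^{1/4+\kappa}$, $\ell\ge n^{1/4}$ and $2^D\ell+\log p\le n^{1/2-\kappa}$, then $\hat\tau$ is efficient.

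In both efficient cases, if $V\ge c$ then $\sqrt{n/\hat V}\,(\hat\tau-\tau)$ converges in distribution to $N(0,1)$.

To read these bounds, take $s\le D=o(\log n)$ and $\log p\le n^{1-\kappa}$. In (a), choosing $m\asymp\{n/\log(np)\}^{1/3}$ and the smallest permitted penalty gives

$$\mathcal R_n=O_P\big[n^\epsilon\{\log(np)/n\}^{2/3}\big].$$

The efficiency conditions in (a) can be met whenever $\log p\le n^{1/4-\kappa'}$ for some $\kappa'>0$.

In (b), the single choice $m\asymp\ell\asymp n^{1/3}$ gives the rate $n^\epsilon(n^{-2/3}+\log p/n)$, and gives efficiency whenever $\log p\le n^{1/2-\kappa'}$. Exchanging the two samples and averaging gives an efficient estimator based on all $2n$ observations.

None of these exponents depends on $s$, and the exponent $2/3$ cannot be improved.

**Proposition 3.** For every estimator of $(w_i^*)$, every $p\ge s$ and all large $n$, some distribution satisfies $P(\mathcal R_n\ge cn^{-2/3})\ge c$. It can be taken to have independent uniform covariates and to satisfy Conditions 1 and 3 with fixed constants.

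We next consider forests with no random cuts, dropping Conditions 1–4. The following is a qualitative form of the sufficient impurity decrease condition of Chi et al. (2022).

**Condition 5.** For each $\epsilon>0$ there is $c_\epsilon>0$ such that every box $L$ with $\operatorname{Var}\{\pi(X)\mid X\in L\}\ge\epsilon$ has a split of gain at least $c_\epsilon P(L)$.

**Theorem 3.3.** Consider a same-sample or split forest with any number of CART trees and $\nu\ge cp$. Suppose that Condition 5 holds and that

$$D\to\infty,\qquad D\log(np)\ll\ell\ll n/2^D .$$

Then $\mathcal R_n=o_P(1)$ and $\hat\tau-\tau=o_P(1)$.

Condition 5 holds for every covariate distribution if $\pi(x)=\sigma\{\sum_jf_j(x^j)\}$, where $\sigma$ is nondecreasing and 1-Lipschitz and the total variations of the $f_j$ sum to at most $C$.

Suitable $D$ and $\ell$ exist whenever $\log p=o(n)$. The step of the proof that controls the trees adapts arguments of Kalai (2004) and Klusowski and Tian (2024).

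Some limit on the depth is necessary. Let $k_i=\sum_jK_{ij}$ be the average number of analysis units in the leaves containing $X_i$, and put $\bar k=(n^{-1}\sum_ik_i^2)^{1/2}$.

**Proposition 4.** If $\operatorname{Var}\pi(X)\ge c$, then for any split forest, any $\ell\ge0$ and any solution of (3),

$$\sqrt{\mathcal R_n}\ \ge\ c\,\frac{1+\ell}{\bar k+\ell}-O_P(n^{-1/2}).$$

Convergence thus requires $\bar k\gg1+\ell$. When leaves have comparable sizes $n/2^D$, this is the upper limit on $\ell$ in Theorem 3.3.

In particular, shrinking leaves, the property through which De and Huling relate their theorem to adaptive forests, do not suffice. If $X$ is uniform on $[0,1]$ and every tree cuts it into $n$ equal intervals, then $E\bar k^2\le5$ and no penalty yields convergence.

## 4 Discussion

We have shown that balancing weights from a greedy forest kernel can attain the minimax exponent and support efficient inference when covariates far outnumber observations. With a moderate number of shallow trees, the same outcomes may be used to learn the kernel and to estimate the effect.

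The results have limits. The minimax rate and efficiency require some random-cut trees, although their proportion may vanish. For forests consisting only of CART trees we prove consistency alone. The number of relevant covariates is fixed, and Condition 3 excludes signals that fade with $n$. We do not claim that the factors $n^\epsilon$ or the dependence on $\log p$ are sharp. The limiting weights involve the full propensity score, so instruments are not removed. Finally, the results are asymptotic, and we report no numerical experiments.

## Supplementary Material

### S1 Proof of Theorem 3.1

We use two published inequalities.

* **Quadratic forms** (Hsu et al., 2012). If $\zeta$ has independent centered entries bounded by $b$ and $H$ is a fixed matrix, then $\|H\zeta\|^2\le b^2(2\|H\|_F^2+3u\|H\|_{\rm op}^2)$ with probability at least $1-e^{-u}$.
* **Matrix Chernoff** (Tropp, 2012). Suppose that independent positive semidefinite $k\times k$ matrices have norms at most $R$ and means summing to $I$. Their sum is at least $I/2$ with probability at least $1-ke^{-1/(8R)}$.

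Problem (3) separates over the two groups. We treat $a=1$ and drop this subscript from $g,\mu,\xi,v$. We work on the event $n_1\ge\eta n/2$, whose probability tends to one. On this event $c\ell\le\ell_1\le\ell$.

Take $\Phi=K^{1/2}$ and put $\Psi=[\mathbf 1,\Phi]$, $\mathbf A=\operatorname{diag}(A_i)$ and $\Pi=\operatorname{diag}\{\pi(X_i)\}$. For $\theta=(\beta_0,\beta)$ define

$$Q(\theta)=\|\mathbf A\Psi\theta\|^2+\ell_1\|\beta\|^2 .$$

Rows of $\Phi$ have norm at most one, so $\beta_0^2\le2\|\mathbf A\Psi\theta\|^2/n_1+2\|\beta\|^2$. Since $\ell\le n$, it follows that

$$\ell\|\theta\|^2\le CQ(\theta).\tag{5}$$

**Part (a).** In terms of $\gamma$, we minimize $\|\Phi^\top v\|^2+\ell_1\|\mathbf A\gamma\|^2$ subject to $\mathbf 1^\top v=0$. Stationarity gives the usual dual form: $\hat\gamma_i=(\Psi\hat\theta)_i$ on $S_1$, where $\hat\beta=-\Phi^\top\hat v/\ell_1$. Hence

$$\hat v^\top\Psi\theta=-\ell_1\hat\beta^\top\beta\quad\text{for all }\theta.\tag{6}$$

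Let $\theta_g$ attain $\mathcal B(g)$. Put $e=g-\Psi\theta_g$ and $\Delta=\hat\theta-\theta_g$, and let $\Delta_\beta=\hat\beta-\beta_g$. Then $\hat v=\xi+\mathbf A(\Psi\Delta-e)$. Taking $\theta=\Delta$ in (6) gives

$$Q(\Delta)=-\xi^\top\Psi\Delta+e^\top\mathbf A\Psi\Delta-\ell_1\beta_g^\top\Delta_\beta\ \le\ |\xi^\top\Psi\Delta|+\sqrt{n\mathcal B(g)Q(\Delta)}.\tag{7}$$

Also, $\hat w_i-w_i^*=(n_1/n)(\hat\gamma_i-g_i)+(n_1/n-\rho_1)g_i$ on $S_1$. Therefore

$$\sum_{i\in S_1}(\hat w_i-w_i^*)^2\le C\{Q(\Delta)+n\mathcal B(g)\}+O_P(1).\tag{8}$$

By (5), $|\xi^\top\Psi\Delta|\le C\|\Psi^\top\xi\|\sqrt{Q(\Delta)/\ell}$. Moreover $\|\Psi^\top\xi\|^2=\xi^\top K\xi+O_P(n)$. Substituting into (7) and (8) proves (a).

**Part (b), weights.** Suppose that $\zeta$ has independent, centered, bounded entries given $\mathcal F$, and that $H$ is determined by $\mathcal F$ and $K$. A union bound over the list of kernels gives

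$$\|H\zeta\|^2=O_P\big(\|H\|_F^2+\Lambda\|H\|_{\rm op}^2\big).\tag{9}$$

Now fix a listed kernel and condition on $\mathcal F$. Write

$$\Psi^\top\mathbf A\Psi+32\ell I$$

as a sum of $n$ independent rank-one terms and many small deterministic terms. Normalize by its mean $\Psi^\top\Pi\Psi+32\ell I$. Rows of $\Psi$ have squared norm at most 2, so matrix Chernoff applies with $R=1/(16\ell)$.

Over the whole list, the failure probability is at most $(n+1)e^{\Lambda-2\ell}\to0$. Put $W=\Psi^\top\Psi+\ell I$. Using $\Pi\succeq\eta I$ and (5), we conclude that with probability tending to one,

$$\theta^\top W\theta\le CQ(\theta)\quad\text{for all }\theta.\tag{10}$$

The matrix $H=W^{-1/2}\Psi^\top$ has $\|H\|_{\rm op}\le1$. Since $\Psi\Psi^\top=K+\mathbf 1\mathbf 1^\top$, eigenvalue interlacing gives $\|H\|_F^2\le d_\ell+1$. By (9) and (10),

$$|\xi^\top\Psi\Delta|=O_P\big(\sqrt{d_\ell+\Lambda}\big)\sqrt{Q(\Delta)}.$$

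Thus (7) yields $Q(\Delta)=O_P(n\mathcal E)$, and (8) yields $\mathcal R_n=O_P(\mathcal E)$.

**Part (b), treatment effect.** We bound the two terms in the bracket of (1). Given $\mathcal F$ and the treatments, each listed kernel determines its weights, and the $\varepsilon_i$ are independent, centered and bounded. The argument for (9) then gives

$$\sum_{i\in S_1}(\hat\gamma_i-g_i)\varepsilon_i=O_P\big(\sqrt{\Lambda n\mathcal E}\big).$$

For the imbalance term, put $\bar\ell=\ell\rho_1^2$ and let $\theta_\mu$ minimize $\|\Pi^{1/2}(\mu-\Psi\theta)\|^2+\bar\ell\|\beta\|^2$. The residual $r=\mu-\Psi\theta_\mu$ is determined by $\mathcal F$ and $K$. Minimality and the normal equations give

$$\|r\|^2+\ell\|\beta_\mu\|^2\le\eta^{-2}n\mathcal B(\mu),\qquad r^\top\Pi\Psi\Delta=\bar\ell\,\beta_\mu^\top\Delta_\beta .$$

By (6), $\hat v^\top\mu=\hat v^\top r-\ell_1\hat\beta^\top\beta_\mu$. Substituting for $\hat v$ and $\hat\beta$, we obtain

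$$\hat v^\top\mu=\xi^\top r-\big(r^\top\mathbf Ae+\ell_1\beta_g^\top\beta_\mu\big)+r^\top(\mathbf A-\Pi)\Psi\Delta+(\bar\ell-\ell_1)\beta_\mu^\top\Delta_\beta .$$

We bound the four terms in order.

1. By (9), the first is $O_P(\sqrt{\Lambda n\mathcal B_\mu})$.
2. By Cauchy–Schwarz, the second is at most $Cn\sqrt{\mathcal B_\mu\mathcal B_\pi}$ in absolute value.
3. Apply (9) with $H=\Psi^\top\operatorname{diag}(r)$, for which $\|H\|_F^2\le2\|r\|^2$. By (5), $\|\Delta\|^2=O_P(n\mathcal E/\ell)$. So the third term is $O_P(n\sqrt{\Lambda\mathcal B_\mu\mathcal E/\ell})$.
4. Since $\bar\ell-\ell_1=O_P(\ell/\sqrt n)$, the fourth is $O_P(\sqrt{n\mathcal B_\mu\mathcal E})$. This is covered by the preceding bound because $\ell\le n$.

Together these prove (4).

**Part (b), variance.** Let $\tilde\theta$ be the coefficient of the outcome ridge fit and put $\tilde\Delta=\tilde\theta-\theta_\mu$. Its normal equations give

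$$Q(\tilde\Delta)=(\varepsilon+r)^\top\mathbf A\Psi\tilde\Delta-\ell_1\beta_\mu^\top\tilde\Delta_\beta .$$

As with (7), this yields $Q(\tilde\Delta)=O_P(n\mathcal B_\mu+d_\ell+\Lambda)$. By (10), $\|\hat\mu-\mu\|^2=o_P(n)$.

The residuals $Y_i-\hat\mu_{A_i}(X_i)$ are bounded, and $\hat\tau-\tau=o_P(1)$ by (4). Hence $\sum_i(\hat\phi_i-\phi_i)^2=o_P(n)$, and $\hat V-V=o_P(1)$ follows. ∎

### S2 Proof of Proposition 2

We first show that visible splits beat irrelevant ones.

**Lemma 1.** (i) For a fixed split and $u\ge1$, with probability at least $1-Ce^{-u}$,

$$\hat G\le C(G+u/n)\quad\text{and}\quad G\le C(\hat G+u/n),$$

provided that the sample variances used for standardization exceed $c$.

(ii) Under Conditions 1 and 2, if $L$ involves only coordinates in $\mathcal S$ and $j\notin\mathcal M$, then $G(L,j,t)\le C\delta_n^2$.

*Proof.* (i) Let

$$h=\min_\pm P(L_\pm)^{1/2}\,\big\|E\{(A,Y)\mid L_-\}-E\{(A,Y)\mid L_+\}\big\|,$$

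and let $\hat h$ be its sample version. Each is taken to be zero if a child is empty. Then $G\asymp h^2$ and $\hat G\asymp\hat h^2$.

Bernstein's inequality gives $|\hat P(L_\pm)^{1/2}-P(L_\pm)^{1/2}|\le C\sqrt{u/n}$. Given the counts, Hoeffding's inequality bounds the error of each child mean by $C\{u/(n\hat P(L_\pm))\}^{1/2}$. Since the responses are bounded, $|\hat h-h|\le C\sqrt{u/n}$.

(ii) Let $J$ be whichever of $\{X^j\le t\}$ and its complement has probability $F\le1/2$. Put $P_0=P(L)$ and $P_1=P(L\cap J)$. Condition 2 gives $|P_1-P_0F|\le\delta_n\sqrt{P_0F}$.

If $P_0F\le4\delta_n^2$, then $G\le CP_1\le C\delta_n^2$. Otherwise $P_1\ge P_0F/2$ and $P_0-P_1\ge P_0/4$.

In the second case, put $U=\{E(Z\mid X)-E(Z\mid L)\}I_L$. This is a centered function of $X^{\mathcal S}$ with $E\|U\|^2\le CP_0$. Using Condition 2 again,

$$G=\frac{P_0\,\|E(UI_J)\|^2}{P_1(P_0-P_1)}\le\frac{8}{P_0F}\cdot C\delta_n^2P_0F\le C\delta_n^2 .\qquad∎$$

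The next lemma approximates a mixture of orthants using few of them. The order $N^{-2}$ is familiar from random features (Bach, 2017). We use the multilevel Monte Carlo scheme of Krieg (2019), modified to avoid a prescribed set of cuts. Below, $|\cdot|$ applied to a set is Lebesgue measure.

**Lemma 2.** Fix $\omega$, a measurable $\mathcal G\subseteq[0,1]^s$, a function $a$ with $|a|\le C$, and $\epsilon>0$. Let $t^1,\dots,t^N$ be independent and uniform on $[0,1]^s$. There are coefficients $c_b$, depending only on these points and vanishing when $t^b\notin\mathcal G$, such that $E\sum_bc_b^2\le C/N$ and

$$E\Big\|\int a(t)I_{O_s(\omega,t)}\,dt-\sum_bc_bI_{O_s(\omega,t^b)}\Big\|_{L_2[0,1]^s}^2\le C_\epsilon\big(|\mathcal G^c|^2+N^{-2+\epsilon}\big).$$

*Proof.* By reflection we may take $\omega=(+,\dots,+)$. For a signed measure $\chi$, write $T\chi(x)=\int I(x>t)\,d\chi(t)$.

In one dimension, the functions $\sqrt2\sin\{(k-\frac12)\pi x\}$ and $\sqrt2\cos\{(k-\frac12)\pi t\}$ form orthonormal bases. The integral of the $k$th sine over $(t,1]$ is the $k$th cosine divided by $(k-\frac12)\pi$. Taking tensor products gives

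$$\|T\chi\|_{L_2}^2=\sum_k\sigma_k^2\Big(\int u_k\,d\chi\Big)^2,$$

where the $u_k$ are orthonormal, $u_k^2\le2^s$, and $\sum_k\sigma_k^{1+\epsilon'}<\infty$ for every $\epsilon'>0$. Arrange the $\sigma_k$ in decreasing order and take $\epsilon<1$. Then $\sum_{k>d}\sigma_k^2\le Cd^{-1+\epsilon}$.

Form $J=\lceil2/\epsilon\rceil$ batches of $N_0=\lfloor N/J\rfloor$ points, and put $d=\lfloor N_0^{1-\epsilon}\rfloor$. If $N<J$, zero coefficients suffice. Starting from $a_0=a$, define for $i=1,\dots,J$

$$\hat\chi_i=\frac1{N_0}\sum_{b\in\text{batch }i}(a_{i-1}I_{\mathcal G})(t^b)\,\delta_{t^b},\qquad\chi_i=a_{i-1}I_{\mathcal G}\,dt-\hat\chi_i,\qquad a_i=\sum_{k\le d}u_k\int u_k\,d\chi_i .$$

Let the $c_b$ be the masses of $\sum_i\hat\chi_i$, and put $\kappa_i=\sup_tEa_i(t)^2$.

Given the earlier batches, $\chi_i$ is a centered Monte Carlo error. Therefore

$$Ea_i(t)^2\le\frac{\kappa_{i-1}}{N_0}\int\Big\{\sum_{k\le d}u_k(t)u_k(t')\Big\}^2dt'\le\frac{2^sd}{N_0}\,\kappa_{i-1}.$$

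It follows that $\kappa_i\le C$ for all $i\le J$, that $\kappa_J\le CN_0^{-2}$, and that $E\sum_bc_b^2\le C/N$.

Telescoping gives

$$a\,dt-\sum_i\hat\chi_i=\sum_i\big\{a_{i-1}I_{\mathcal G^c}\,dt+(\chi_i-a_i\,dt)\big\}+a_J\,dt .$$

After applying $T$, the three kinds of term have expected squared norms at most

$$\kappa_{i-1}|\mathcal G^c|^2,\qquad\frac{2^s\kappa_{i-1}}{N_0}\sum_{k>d}\sigma_k^2\le CN_0^{-2+2\epsilon},\qquad\kappa_J,$$

respectively. Replacing $\epsilon$ by $\epsilon/2$ completes the proof. ∎

*Proof of Proposition 2.* We may assume $\delta_n\le1$, since $\mathcal B(f)\le C$. In one variable,

$$f(x)=\int_0^1\big[f(0)I(x\le t)+\{f(0)+f'(t)\}I(x>t)\big]\,dt .$$

Applying this identity in each coordinate gives $f=\sum_\omega\int a_\omega(t)I_{O_s(\omega,t)}\,dt$ with $|a_\omega|\le C$. There are $2^s$ terms, so it suffices to approximate one. Fix $\omega$.

*Step 1: proposals.* For each position in each random-cut tree, draw in advance the offered set and $p$ uniform variables that locate the proposed cuts.

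Call a tree *eligible* if, for every $k\le s$, the set offered at position $(\omega_1,\dots,\omega_{k-1})$ meets $\mathcal M$ exactly in $\{k\}$. Let $t^b_k$ be the uniform variable for covariate $k$ at that position of tree $b$.

Each random-cut tree is eligible with probability $q^s$, independently of the others. Hence the number $N$ of eligible trees is at least $m\,n^{-o(1)}$ with probability tending to one. Given eligibility, the vectors $t^b$ are independent, uniform and independent of all the data.

*Step 2: acceptance.* For a large constant $C_1$, let

$$\mathcal G=\{t:\min_kG_k(\omega,t)\ge C_1\delta_n^2\}.$$

Markov's inequality and Condition 3 give $|\mathcal G^c|\le C\delta_n^{2\alpha}$ for every $\alpha<1/2$. As $\delta_n^2\ge1/n$, this implies $|\mathcal G^c|^2\le Cn^\epsilon\delta_n^2$.

Consider the boxes $O_{k-1}(\omega,t^b)$, together with the cuts drawn for covariates $j\ge k$ at the corresponding positions. These are at most $msp$ splits, all independent of the data. By Lemma 1(i) with $u=C\log(np)$, its inequalities hold for all of them with probability tending to one.

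On this event, take an eligible tree with $t^b\in\mathcal G$, and suppose it has reached the node $O_{k-1}(\omega,t^b)$. Every offered covariate other than $k$ lies outside $\mathcal M$, so its sample gain is at most $C\delta_n^2$ by Lemma 1. If $C_1$ is large, the proposal for covariate $k$ has a strictly larger sample gain and is accepted.

By induction, $O_s(\omega,t^b)$ is a node of tree $b$. It is therefore a union of at most $2^D$ leaves.

*Step 3: approximation.* Apply Lemma 2 to the eligible trees and put $\tilde f=\sum_bc_bI_{O_s(\omega,t^b)}$. This function is independent of the analysis sample, and $X^{\mathcal S}$ has a bounded density. Its empirical mean squared error is thus $O_P(|\mathcal G^c|^2+N^{-2+\epsilon})$.

By Step 2, $\tilde f=\Phi\beta$, where $\beta$ equals $\sqrt m\,c_b$ on the leaves of tree $b$ inside $O_s(\omega,t^b)$ and is zero elsewhere. Hence

$$\|\beta\|^2\le m2^D\sum_bc_b^2=O_P(2^Dm/N)=O_P(2^Dn^\epsilon).$$

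Combining these bounds and renaming $\epsilon$ proves the proposition. ∎

### S3 Proof of Theorem 3.2

By positivity and the chain rule, $g_0$ and $g_1$ are smooth. Proposition 2 therefore bounds both $\mathcal B_\pi$ and $\mathcal B_\mu$.

(a) With $\Lambda$ from (2), we have $\Lambda+\log n\le\ell$ and $d_\ell+\Lambda+\log(np)\le C\ell$. Theorem 3.1(b) gives the rate.

Under the additional conditions, $\mathcal E+\mathcal B_\mu=O_P(n^{-1/2-\kappa/2})$ and $\Lambda\le\ell\le\sqrt n$. The right side of (4) is then $o_P(1/n)$.

(b) Now $\Lambda=1$ and $d_\ell\le\min(m2^D,n/\ell)$, which gives the rate.

Under the additional conditions, $\mathcal B_\pi+\mathcal B_\mu=O_P(n^{-1/2-\kappa/2})$ and $\mathcal E\le\mathcal B_\pi+2/\ell$. Thus $\mathcal E=o_P(1)$ and $\mathcal E/\ell=O_P(n^{-1/2})$. Again the right side of (4) is $o_P(1/n)$.

In both cases $\hat V-V=o_P(1)$. The $\phi_i$ are bounded, so the Lindeberg theorem gives normality. ∎

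### S4 Proof of Theorem 3.3

Let $\hat b$ be the within-leaf variance of $\pi(X_i)$ in the analysis sample, weighted by leaf size and averaged over trees.

Replace $g_a$ by its leaf means in each tree, and average over trees. The resulting function has $\|\beta\|^2\le2^D/\eta^2$. Since $g_a$ is a Lipschitz function of $\pi$, Jensen's inequality gives $\mathcal B_\pi\le C(\hat b+2^D\ell/n)$.

Leaves of depth $D$ can select at most $\{2p(n+1)\}^D$ subsets of the sample. As in Wager and Walther (2015), we apply Hoeffding's inequality given the covariates and take a union bound. With probability tending to one, every such subset $J$ satisfies $(\sum_{i\in J}\xi_{a,i})^2\le C|J|D\log(np)$. Summing over leaves gives $\xi_a^\top K\xi_a\le CnD\log(np)$. By Theorem 3.1(a),

$$\mathcal R_n=O_P\Big\{\hat b+\frac{2^D\ell}n+\frac{D\log(np)}\ell\Big\}.$$

It remains to show that $E\hat b\to0$. Fix a depth $k$ and one tree, and note that the tuning conditions imply $\log p=o(n)$.

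The same count of subsets, with symmetrization, shows that sample averages of $UI_L$ converge to their means for any bounded $U$, uniformly over boxes of depth at most $k$. Gains and within-leaf variances are built from such averages through the map $(u,x)\mapsto\|u\|^2/x$, which is Lipschitz on $\{\|u\|\le Cx\}$. They therefore converge uniformly as well. In particular, $\Delta_n=\min(1,\sup|\hat G-G|)$ satisfies $E\Delta_n\to0$, where the supremum is over splits of boxes of depth less than $k$.

Let $b_j=\sum_LP(L)\operatorname{Var}(\pi\mid L)$, summed over the nodes at depth $j$. This sequence is nonincreasing. The nodes at depth $j$ with conditional variance at least $\epsilon$ have total probability at least $b_j-\epsilon$.

At each such node, the covariate supplied by Condition 5 is offered with conditional probability $\nu/p\ge c$. When it is, the chosen split has population gain at least $c_\epsilon P(L)-2\Delta_n$. The population gains in a tree sum to at most $\operatorname{tr}\operatorname{Var}(Z)=2$. Hence

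$$2\ge c\,c_\epsilon\,k\,(Eb_k-\epsilon)-2^{k+1}E\Delta_n .$$

Refining a partition cannot increase the within-leaf variance in the analysis sample. Therefore

$$\limsup_nE\hat b\le\epsilon+\frac{2}{c\,c_\epsilon k}.$$

Letting $k\to\infty$ and then $\epsilon\to0$ gives $\mathcal R_n=o_P(1)$. Consistency of $\hat\tau$ follows because $|\hat\tau-\hat\tau_{w^*}|=O_P(\sqrt{\mathcal R_n})$.

For the last assertion, put $F=\sum_jf_j$. The assumptions on $\sigma$ give $\{\sigma(u)-\sigma(u')\}^2\le\{\sigma(u)-\sigma(u')\}(u-u')$. Write each $f_j$ as a constant plus a signed mixture of steps. Conditionally on $X\in L$, we obtain

$$\operatorname{Var}(\pi)\le\operatorname{Cov}(\pi,F)\le C\sup_{j,t}\big|\operatorname{Cov}\{A,I(X^j>t)\}\big| .$$

The gain $G(L,j,t)$ is at least $P(L)$ times the square of the last covariance. Condition 5 thus holds with $c_\epsilon=c\epsilon^2$. ∎

### S5 Proofs of Propositions 1, 3 and 4

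**Proof of Proposition 1.** Restrict $\vartheta$ to a bounded cube, and fix $\omega$ and $k$. Let $\Delta(\vartheta,t)$ be the difference between the means of the shifted outcome in the upper and lower children. The density bounds give

$$G_k(\omega,t)\ge c\,\Delta(\vartheta,t)^2\prod_{j\le s}t_j(1-t_j).$$

The function $\Delta$ is affine in $\vartheta_k$, with slope

$$E(X^k-t_k\mid L_+)+E(t_k-X^k\mid L_-)\ge c(1-t_k)+ct_k=c .$$

For $\alpha<1/2$, the integral $\int|\Delta|^{-2\alpha}d\vartheta$ is therefore bounded uniformly in $t$. Hence $\iint G_k^{-\alpha}\,dt\,d\vartheta<\infty$. Fubini's theorem, applied to countably many cubes and a sequence $\alpha\uparrow1/2$, completes the proof. ∎

**Proof of Proposition 3.** We use Assouad's argument. Let $X$ be uniform and $Y=\sum_{j\le s}X^j$. Then $G_k\ge c\prod_{j\le s}t_j(1-t_j)$, so Condition 3 holds for every propensity score.

Put $h=1/\lceil n^{1/3}\rceil$. Let $\varphi$ be a small, nonzero, infinitely differentiable function supported in $(0,1)$ with integral zero. For independent uniform signs $\omega_k$, set

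$$\pi(x)=\frac12+h\sum_{k=0}^{1/h-1}\omega_k\,\varphi(x^1/h-k).$$

Condition 1 holds and $\rho_1=1/2$.

Condition on all covariates, including those of any pilot sample. Suppose that bin $k$ holds at most $4nh$ points. By Pinsker's inequality, flipping $\omega_k$ changes the distribution of the data by at most $C\|\varphi\|_\infty\sqrt{nh^3}\le1/2$ in total variation. Whatever the treatments, the flip moves the target weights in that bin by squared distance at least $ch^2\sum_i\varphi(X_i^1/h-k)^2$.

Summing the two-point bounds over bins and averaging over covariates gives $E\mathcal R_n\ge ch^2$ for every estimator, on average over the signs.

Truncating an estimator to $[1-Ch,1+Ch]$ cannot increase its loss, and makes the loss at most $Ch^2$. Applying the expectation bound to the truncated estimator gives the stated probability bound. ∎

**Proof of Proposition 4.** We use the notation of S1. Let $\bar g$ be the mean of $g$ over $S_1$. Put $z=\mathbf A(g-\bar g\mathbf 1)$, $u=\mathbf A(\hat\gamma-g)$ and $K^\circ=K-I$.

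Stationarity in (3) makes $(K\hat v)_i+\ell_1\hat\gamma_i$ constant on $S_1$, also when $\ell=0$. Take the inner product with $z$, and use $\hat v=\xi+u$ and $z^\top\xi=z^\top g=\|z\|^2$. This gives

$$(1+\ell_1)\|z\|^2=-z^\top K^\circ\xi-z^\top(K+\ell_1I)u .$$

The assumption on $\operatorname{Var}\pi(X)$ implies $\|z\|^2\ge cn$ with probability tending to one. Since $z$ has bounded entries, $\|(K+\ell_1I)z\|\le C\sqrt n(\bar k+\ell)$.

The term $z^\top K^\circ\xi$ is a combination, with bounded coefficients, of the sums $\sum_{i\ne j}A_ib_iK_{ij}\xi_j$ for $b=g$ and $b=\mathbf 1$. Given $\mathcal F$, writing $A_i=\pi(X_i)+\{A_i-\pi(X_i)\}$ separates each sum into a centered linear form and a degenerate quadratic form. Its second moment is thus at most

$$C\Big(\sum_ik_i^2+\sum_{i,j}K_{ij}^2\Big)\le Cn\bar k^2 .$$

It follows that

$$cn(1+\ell)\le O_P(\sqrt n\,\bar k)+C\sqrt n(\bar k+\ell)\|u\|.$$

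Finally $\|u\|\le C\sqrt{n\mathcal R_n}+O_P(1)$, and rearranging proves the claim. ∎
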